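# Closed Sets That Admit C¹ Switching-Constraint Models with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Constraint qualifications for the mathematical program with switching constraints (MPSC) are properties of a given description of the feasible set. We determine which sets have some description with a local error bound. The descriptions allowed, called models, are MPSC systems with $C^1$ data. They may contain auxiliary variables whose admissible values depend on the original variables in a Lipschitz-like way. We prove that an arbitrary closed subset of $\mathbb R^n$ has a model with an error bound at a point if and only if it is covered there by finitely many $C^1$ manifolds that are asymptotically tangent to it. Equivalently, its distance function in a generic maximum norm is piecewise $C^1$ near the point. For a closed semialgebraic set, the criterion is that the tangent cones have only finitely many limits at each nearby point. For a compact semialgebraic set, it can fail only in codimension at least three. Finally, we give a quadratic MPSC with an error bound whose feasible set has no model with error bounds on all branches. No model of this set satisfies any of the verifiable constraint qualifications of Li and Guo.

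**Keywords** Mathematical program with switching constraints · Constraint qualification · Error bound · Piecewise smooth function · Tangent cone

**Mathematics Subject Classification (2020)** 90C30 · 90C33 · 90C46 · 49J53 · 14P10

## 1 Introduction

The mathematical program with switching constraints (MPSC) was introduced by Mehlitz (2020) as a framework for discretized switching control problems and either-or constraints. Li & Guo (2023) identified the weakest constraint qualifications for Bouligand (B-) and Mordukhovich (M-) stationarity of MPSC. They also gave verifiable ones, the weakest being MPSC quasi-normality and the MPSC relaxed constant positive linear dependence condition (MPSC RCPLD). Later work has concentrated on the local error bound, which yields both stationarities as well as exact penalization. Sufficient conditions for it are known for MPSC (Liang & Ye, 2021; Chen et al., 2024) and for general disjunctive programs (Gfrerer, 2014; Benko et al., 2022; Xu & Ye, 2022).

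All these conditions concern one fixed system of constraints. When they fail, one would like to know whether the system was badly chosen or whether the feasible set itself is at fault. The theory of MPSC starts from a case of the first kind: the degenerate equation $GH=0$ becomes tractable once it is read as a disjunction. M-stationarity alone cannot measure the quality of a description, since appending the vacuous switching constraints $(x_i-x_i^*)\cdot 0=0$ makes $x^*$ M-stationary for every objective. We therefore ask: *which closed sets can be described by an MPSC system with an error bound?*

Earlier results in this direction concern regular sets. Lu (2011) showed that a nonlinear program with the constant rank property can be rewritten so that the Mangasarian–Fromovitz condition holds. Bolte et al. (2018) obtained that condition for semialgebraic programs by perturbing the set. Lewis et al. (2024) found an intrinsic necessary condition for amenability. Tangent cone characterizations are known for $C^1$ manifolds, that is, for sets given by equations with independent gradients (Bigolin & Greco, 2012; Ghomi & Howard, 2014; Kurdyka et al., 2018; Rocha & Sampaio, 2025). We know of no such characterization for switching, complementarity or disjunctive systems.

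In this paper we answer the question for $C^1$ data and arbitrary closed sets, with no regularity or tameness assumption. Auxiliary variables are allowed, subject to the Lipschitz-like condition in Definition 2.1. The answer is the existence of a *tangential cover* (Theorem 4.2), which can also be expressed through tangent cones and secants alone (Theorem 5.1). The proof has two main steps. First, a tangential cover makes the distance to the set in a generic maximum norm piecewise smooth (Theorem 3.1). Second, every piecewise $C^1$ function is locally a maximum of minima of finitely many $C^1$ functions (Theorem 4.1). For semialgebraic sets, the criterion reduces to counting limits of tangent cones (Theorem 5.2).

Local questions about MPSC are usually settled branch by branch. Theorem 6.1 shows that this one cannot be: there is a set that has a model with an error bound, but no model with error bounds on all branches.

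Section 2 fixes the notation and the notion of a model. Section 3 studies tangential covers, and Section 4 proves the characterization. Section 5 gives the tangent cone criteria. Section 6 compares the result with other constraint qualifications.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the associated distance, and $\nabla F$ for the transposed Jacobian. Submanifolds are embedded, have no boundary, and may have any dimension. The tangent cone to a closed set $\Omega$ at $x\in\Omega$ is denoted by $\mathcal T_\Omega(x)$. It satisfies

$$\operatorname{dist}(d,\mathcal T_\Omega(x))=\liminf_{t\downarrow0}\ t^{-1}\operatorname{dist}(x+td,\Omega).\tag{1}$$

Convergence of closed cones is understood in the Painlevé–Kuratowski sense, which is equivalent to pointwise convergence of their distance functions. The closed cones in $\mathbb R^n$ then form a compact metrizable space (Rockafellar & Wets, 1998, Chapter 4).

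Let $k\in\{1,2,\dots,\infty\}$. A function $\varphi$ on an open set is *piecewise $C^k$*, or $PC^k$, if it is continuous and there are $C^k$ functions $\varphi_1,\dots,\varphi_N$ on that set with $\varphi(z)\in\{\varphi_1(z),\dots,\varphi_N(z)\}$ for every $z$. A statement holds for *generic* square matrices if it holds outside the zero set of a nonzero polynomial. Generic matrices are always taken to be invertible.

An MPSC system has the form

$$g_i(w)\le0\ \ (i\le m),\qquad h_j(w)=0\ \ (j\le p),\qquad G_t(w)H_t(w)=0\ \ (t\le l),\tag{2}$$

where all functions are $C^1$ on the whole space. Let $Z$ be its feasible set. Its residual is the $PC^1$ function

$$R(w):=\sum_i\max\{g_i(w),0\}+\sum_j|h_j(w)|+\sum_t\min\{|G_t(w)|,|H_t(w)|\}.$$

The system has an *error bound* at $w^*\in Z$ if $\operatorname{dist}(w,Z)\le\kappa R(w)$ for some $\kappa$ and all $w$ near $w^*$.

A *branch* at $w^*$ is obtained by replacing each switching constraint with one of the equations $G_t=0$, $H_t=0$ that holds at $w^*$. Near $w^*$, the set $Z$ is the union of the feasible sets of the branches, and $R$ is the minimum of their residuals. Hence error bounds on all branches give an error bound for (2).

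More generally, a *disjunctive system* is an inclusion $F(w)\in\Lambda$, where $F$ is $C^1$ and $\Lambda$ is a finite union of convex polyhedra. Its error bound is defined with the residual $\operatorname{dist}(F(w),\Lambda)$. System (2) has this form with $F=(g,h,G,H)$, and the two residuals are equivalent. The following fact is standard.

**Lemma 2.1** *Let a disjunctive system with feasible set $Z$ have an error bound at $w^*$ with constant $\kappa$. For all $w\in Z$ near $w^*$ and all $d$,*

$$\operatorname{dist}(d,\mathcal T_Z(w))\le\kappa\operatorname{dist}\big(\nabla F(w)^\top d,\mathcal T_\Lambda(F(w))\big).\tag{3}$$

*In particular, the Abadie constraint qualification (ACQ) holds at $w$, that is, $\mathcal T_Z(w)$ equals the linearized cone $\{d:\nabla F(w)^\top d\in\mathcal T_\Lambda(F(w))\}$.*

*Proof* Near $F(w)$, the set $\Lambda$ coincides with $F(w)+\mathcal T_\Lambda(F(w))$. Applying the error bound at $w+td$ and using (1) gives (3). Thus the linearized cone lies in $\mathcal T_Z(w)$. The reverse inclusion always holds. □

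We now say what it means to describe a set. Let $\pi(x,s):=x$ on $\mathbb R^n\times\mathbb R^q$, and write $Z(x):=\{s:(x,s)\in Z\}$.

**Definition 2.1** Let $X\subseteq\mathbb R^n$ and $Z\subseteq\mathbb R^n\times\mathbb R^q$ be closed, and let $w^*=(x^*,s^*)\in Z$. We call $Z$ a *Lipschitz lift* of $X$ at $w^*$ if there are open neighborhoods $U$ of $x^*$ and $V$ of $s^*$, and a constant $L$, such that every $(x,s)\in Z\cap(U\times V)$ satisfies

- (M1) $x\in X$;
- (M2) $\operatorname{dist}(s,Z(x'))\le L\|x-x'\|$ for all $x'\in X\cap U$.

An *MPSC model of $X$ at $x^*$* is a system (2) together with a point $w^*=(x^*,s^*)$ at which its feasible set is a Lipschitz lift of $X$. Constraint qualifications of a model refer to $w^*$.

For $q=0$, this just says that $Z=X$ near $x^*$. Condition (M2) is the Aubin property of $Z(\cdot)$ relative to $X$. Without a condition of this kind, auxiliary variables can create false local minimizers (see Example 6.1).

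Recall that a feasible point is B-stationary if the objective has no descent direction in the linearized cone. B-stationarity implies M-stationarity (Li & Guo, 2023, Theorem 3.1).

**Proposition 2.1** *Consider an MPSC model of $X$ with an error bound. For all $w=(x,s)\in Z$ near $w^*$ and every $C^1$ objective $f$ on $\mathbb R^n$, the following hold.*

*(i) $x$ is a local minimizer of $f$ on $X$ if and only if $w$ is a local minimizer of $f\circ\pi$ on $Z$.*

*(ii) $w$ is B-stationary if and only if $\nabla f(x)^\top d\ge0$ for all $d\in\mathcal T_X(x)$.*

*(iii) If $x$ is a local minimizer, then $w$ is B- and M-stationary, and it is an unconstrained local minimizer of $f\circ\pi+cR$ for large $c$.*

*Proof* Conditions (M1) and (M2) give (i) and the equality $\pi\mathcal T_Z(w)=\mathcal T_X(x)$. Lemma 2.1 then gives (ii). Assertion (iii) follows from (i), (ii) and the exact penalty principle (Clarke, 1983, Proposition 2.4.3). □

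## 3 Tangential Covers

In this section we introduce the geometric condition and relate it to distance functions. Throughout, $X\subseteq\mathbb R^n$ is closed and $x^*\in X$.

**Definition 3.1** A *$C^k$ tangential cover* of $X$ at $x^*$ is a finite family of pairs $(S_j,M_j)$ such that

(a) $M_j$ is a $C^k$ submanifold containing $x^*$, and $S_j\subseteq X\cap M_j$;

(b) every point of $X$ near $x^*$ belongs to some $S_j$;

(c) $\operatorname{dist}(e,\mathcal T_X(x^\nu))\to0$ whenever $e\in\mathcal T_{M_j}(x^*)$, $x^\nu\in S_j$ and $x^\nu\to x^*$.

For a polyhedron, one can take the relative interiors of the faces through $x^*$ and their affine hulls. In general the sets $S_j$ are arbitrary, and $M_j$ need not be contained in $X$ near any point of $S_j$.

**Lemma 3.1** *Let $\varphi$ be $PC^k$ on an open neighborhood $U$ of $x^*$. Suppose that its zero set is $X\cap U$ and that $\operatorname{dist}(z,X)\le\kappa|\varphi(z)|$ on $U$. Then $X$ has a $C^k$ tangential cover at $x^*$.*

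*Proof* Let $\varphi_1,\dots,\varphi_N$ be the pieces of $\varphi$. For $x\in X\cap U$, put $J(x):=\{i:\varphi_i(x)=0\}$. After shrinking $U$, we have $\emptyset\ne J(x)\subseteq J(x^*)$.

For each nonempty $J\subseteq J(x^*)$, choose $J_0\subseteq J$ such that the vectors $\nabla\varphi_i(x^*)$, $i\in J_0$, form a basis of $\operatorname{span}\{\nabla\varphi_i(x^*):i\in J\}$. Shrink $U$ so that each of these families stays linearly independent on $U$. Define

$$S_J:=\{x\in X\cap U:J(x)=J\},\qquad M_J:=\{z\in U:\varphi_i(z)=0,\ i\in J_0\}.$$

Conditions (a) and (b) are clear.

Let $x\in S_J$. By continuity, at each point near $x$ the function $\varphi$ agrees with a piece whose index is in $J$. Thus (1) gives

$$\operatorname{dist}(e,\mathcal T_X(x))\le\kappa\max_{i\in J}|\nabla\varphi_i(x)^\top e|.$$

If $e\in\mathcal T_{M_J}(x^*)$, then $\nabla\varphi_i(x^*)^\top e=0$ for all $i\in J$. The right-hand side therefore tends to zero as $x\to x^*$. □

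The next lemma is used both to eliminate auxiliary variables and to analyze distance functions. Its counting argument is modeled on the classical fact that a best Chebyshev approximation from an $m$-dimensional Haar space has at least $m+1$ extremal points (Cheney, 1966).

**Lemma 3.2** *Let $Z\subseteq\mathbb R^n\times\mathbb R^q$, $q\ge1$, be a Lipschitz lift of $X$ at $w^*$. Let $(S_j,M_j)$ be a $C^k$ tangential cover of $Z$ at $w^*$.*

*(i) For generic $A\in\mathbb R^{q\times q}$, there are finitely many $C^k$ maps $\sigma_\alpha$, defined near $x^*$, such that for all $x\in X$ near $x^*$, every solution of*

$$\min\ \|A(s-s^*)\|_\infty\quad\text{s.t.}\quad s\in Z(x)\tag{4}$$

*is one of the points $\sigma_\alpha(x)$.*

*(ii) $X$ has a $C^k$ tangential cover at $x^*$. It can be chosen so that, for some constant $C$, each of its pairs $(S',M')$ has an index $j$ with the following properties: $\mathcal T_{M'}(x^*)\subseteq\pi\mathcal T_{M_j}(w^*)$, and every $x\in S'$ equals $\pi w$ for some $w\in S_j$ with $\|w-w^*\|\le C\|x-x^*\|$.*

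*Proof* We may assume that $w^*=0$. Put

$$N_j:=\{e\in\mathbb R^q:(0,e)\in\mathcal T_{M_j}(0)\},\qquad m_j:=\dim N_j .$$

*Step 1: choice of $A$.* Let $a_1,\dots,a_q$ be the rows of $A$. A *signed set* is a family $B=\{\varepsilon_ia_i:i\in I\}$, where $\emptyset\ne I\subseteq\{1,\dots,q\}$ and $\varepsilon_i=\pm1$. We require, for every $j$ and every signed set $B$:

- (G1) if $|B|\le m_j$, the map $e\mapsto(b^\top e)_{b\in B}$ from $N_j$ to $\mathbb R^{|B|}$ is surjective;
- (G2) if $|B|=m_j+1$, the map $(e,\tau)\mapsto(b^\top e-\tau)_{b\in B}$ is injective on $N_j\times\mathbb R$.

Each requirement is a maximal rank condition on a matrix that depends affinely on $A$, and each is met by some $A$. For (G1), let the elements of $B$ be linearly independent vectors in $N_j$. For (G2), let them consist of a basis of $N_j$ and the zero vector. There are finitely many requirements, so all hold for generic $A$. Fix such an invertible $A$.

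For $|B|=m_j+1$, let $W_B$ be the subspace of those $s$ for which the numbers $b^\top s$, $b\in B$, are all equal. Its codimension is at most $m_j$, and $W_B\cap N_j=\{0\}$ by (G2). Hence $W_B$ is a complement of $N_j$. Let $\mathcal W_j$ be the finite family consisting of these complements and $N_j^\perp$.

By (M2), problem (4) has solutions for all $x\in X$ near $0$, and each solution $s$ satisfies

$$\|(x,s)\|\le C\|x\|\tag{5}$$

for a fixed $C$. In particular, $(x,s)$ lies in some $S_j$ when $x$ is small.

*Step 2: if $x\in X$ is small enough, $s$ solves (4) and $(x,s)\in S_j$, then $s$ belongs to a member of $\mathcal W_j$.* This is clear for $s=0$. Otherwise,

$$B:=\{b\in\{\pm a_1,\dots,\pm a_q\}:b^\top s=\|As\|_\infty\}$$

is a signed set, and it suffices to show that $|B|\ge m_j+1$.

Suppose that $|B|\le m_j$. By (G1), there is $e\in N_j$ with $b^\top e=-1$ for all $b\in B$. We fix one such $e$ in advance for each of the finitely many pairs $(j,B)$. We also fix $\varepsilon>0$ with $(1+L)\varepsilon\max_i\|a_i\|<1$.

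By (5) and Definition 3.1(c), if $x$ is small enough, there is $(d',e')\in\mathcal T_Z(x,s)$ within distance $\varepsilon$ of $(0,e)$. Choose $t_\nu\downarrow0$ and $(d^\nu,e^\nu)\to(d',e')$ with $(x+t_\nu d^\nu,s+t_\nu e^\nu)\in Z$. By (M2), there are $s^\nu\in Z(x)$ with

$$\|s^\nu-s-t_\nu e^\nu\|\le Lt_\nu\|d^\nu\|.$$

Consequently,

$$\limsup_{\nu\to\infty}\big\|t_\nu^{-1}(s^\nu-s)-e\big\|\le(1+L)\varepsilon .$$

For large $\nu$, this gives $b^\top s^\nu<\|As\|_\infty$ for all $b\in B$. The same inequality holds for the other vectors $\pm a_i$, because $s^\nu\to s$. Thus $\|As^\nu\|_\infty<\|As\|_\infty$, which contradicts the optimality of $s$.

*Step 3: the maps and the cover.* Let $W\in\mathcal W_j$. Since $N_j+W=\mathbb R^q$, the subspace $\mathbb R^n\times W$ is transversal to $M_j$ at $0$. Hence $M_j\cap(\mathbb R^n\times W)$ is a $C^k$ submanifold near $0$. Since $N_j\cap W=\{0\}$, the projection $\pi$ is injective on its tangent space at $0$.

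A neighborhood of $0$ in this submanifold is therefore the graph of a $C^k$ map over a $C^k$ submanifold $M'_{j,W}\subseteq\mathbb R^n$, and

$$\mathcal T_{M'_{j,W}}(0)\subseteq\pi\mathcal T_{M_j}(0).$$

Near $0$, this map extends to a $C^k$ map $\sigma_{j,W}$ on an open subset of $\mathbb R^n$. Step 2 and (5) now give (i).

Fix a sufficiently small neighborhood of $0$. Let $S'_{j,W}$ consist of those $x\in X$ in it for which some solution $s$ of (4) satisfies $(x,s)\in S_j$ and $s\in W$. These sets cover $X$ near $0$, and $S'_{j,W}\subseteq M'_{j,W}$.

Given $d\in\mathcal T_{M'_{j,W}}(0)$, choose $e$ with $(d,e)\in\mathcal T_{M_j}(0)$. By (M1), we have $\pi\mathcal T_Z(x,s)\subseteq\mathcal T_X(x)$, so

$$\operatorname{dist}(d,\mathcal T_X(x))\le\operatorname{dist}\big((d,e),\mathcal T_Z(x,s)\big).$$

By (5), the right-hand side tends to zero as $x\to0$ in $S'_{j,W}$. This proves (ii). □

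Assertion (ii) holds trivially for $q=0$. For an invertible $A\in\mathbb R^{n\times n}$, define

$$d_A(z):=\min_{y\in X}\|A(y-z)\|_\infty .$$

**Theorem 3.1** *Let $X\subseteq\mathbb R^n$ be closed, $x^*\in X$ and $k\in\{1,2,\dots,\infty\}$. The following are equivalent.*

*(i) Near $x^*$, the set $X$ is the zero set of a $PC^k$ function $\varphi$ with $\operatorname{dist}(\cdot,X)\le\kappa|\varphi|$ for some $\kappa$.*

*(ii) $X$ has a $C^k$ tangential cover at $x^*$.*

*(iii) For generic $A$, the function $d_A$ is $PC^k$ near $x^*$.*

*Proof* Lemma 3.1 gives (i)⇒(ii). Taking $\varphi=d_A$ gives (iii)⇒(i).

Assume (ii), and let $Z:=\{(z,s):z+s\in X\}$. Since $Z(z)=X-z$, this is a Lipschitz lift of the whole space $\mathbb R^n$ at $(x^*,0)$. The preimages of $S_j$ and $M_j$ under $(z,s)\mapsto z+s$ form a $C^k$ tangential cover of $Z$. The optimal value of (4) at $z$ is $d_A(z)$. By Lemma 3.2(i), for generic $A$ and $z$ near $x^*$, this value is one of the numbers $\pm a_i^\top\sigma_\alpha(z)$. Since $d_A$ is continuous, it is $PC^k$. □

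The Euclidean distance cannot be used in (iii). It is not $PC^1$ even when $X$ is a point in the plane.

## 4 Models with an Error Bound

A piecewise smooth function comes with no rule for selecting its pieces, so Theorem 3.1 does not yet provide a constraint system. We first supply such a rule and then prove the characterization.

### 4.1 Max–min representation of piecewise $C^1$ functions

A piecewise affine function on a convex set is a maximum of minima of its pieces (Bartels et al., 1995; Ovchinnikov, 2002). We start from the same formula. For nonlinear pieces it has an error, which we show can be absorbed by a $C^1$ correction.

We use the regularized distance (Stein, 1970, Chapter VI). For a nonempty closed set $K$, this is a function $\Delta_K$ that is smooth with bounded gradient outside $K$ and satisfies $\operatorname{dist}(\cdot,K)\le\Delta_K\le C\operatorname{dist}(\cdot,K)$.

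**Theorem 4.1** *Let $\varphi$ be $PC^1$ on a neighborhood of a closed ball $Q\subseteq\mathbb R^n$. Then there are finitely many functions $c_{ij}\in C^1(\mathbb R^n)$ such that $\varphi=\max_i\min_jc_{ij}$ on $Q$.*

*Proof* Using a cutoff, we may assume that the pieces $\varphi_1,\dots,\varphi_N$ on $Q$ belong to $C^1(\mathbb R^n)$. Put

$$\omega(t):=\max\{\|\nabla\varphi_j(x)-\nabla\varphi_j(y)\|:\ j\le N,\ x,y\in Q,\ \|x-y\|\le t\}.$$

This function is continuous and nondecreasing, and $\omega(0)=0$. Let $J(x):=\{j:\varphi_j(x)\ge\varphi(x)\}$. We claim that

$$\min_{j\in J(x)}\varphi_j(y)\le\varphi(y)+N\|x-y\|\,\omega(\|x-y\|)\qquad(x,y\in Q).\tag{6}$$

Fix $x,y\in Q$ and put $\varepsilon:=\|x-y\|\,\omega(\|x-y\|)$. Restrict all functions to $x+u(y-x)$, $u\in[0,1]$, and subtract the affine function of $u$ that interpolates $\varphi$ at the endpoints. We obtain a continuous selection $\psi$ of $C^1$ functions $\psi_j$, with $\psi(0)=\psi(1)=0$. Any two values of a derivative $\psi_j'$ differ by at most $\varepsilon$.

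Suppose that (6) fails. Then $\psi_j(0)\ge0$ implies $\psi_j(1)>N\varepsilon$. By the mean value theorem, $\psi_j'\ge\psi_j(1)-\psi_j(0)-\varepsilon$ on $[0,1]$. Integrating, we obtain

$$\psi_j(0)\ge0\quad\Longrightarrow\quad\psi_j(u)>(N-1)\varepsilon u\quad\text{for }u\in(0,1].\tag{7}$$

Discard the pieces that never agree with $\psi$. For each remaining piece, let $u_j$ be the first point at which $\psi_j=\psi$. Renumber so that $u_1\le u_2\le\cdots$. We show by induction on $j$ that

$$\psi_j(u)>(N-j)\varepsilon u\qquad\text{for }u\in[u_j,1],\ u>0.\tag{8}$$

If $\psi_j(0)\ge0$, this follows from (7). This case includes $j=1$, since $u_1=0$.

If $\psi_j(0)<0$, then $u_j>0$. On $[0,u_j)$, only pieces with smaller indices agree with $\psi$. By continuity, some $i<j$ satisfies $\psi_i(u_j)=\psi(u_j)$. The induction hypothesis gives

$$\psi_j(u_j)=\psi_i(u_j)>(N-j+1)\varepsilon u_j .$$

Since $\psi_j(0)<0$, the mean slope of $\psi_j$ on $[0,u_j]$ exceeds $(N-j+1)\varepsilon$. Hence $\psi_j'>(N-j)\varepsilon$ on all of $[0,1]$. Integrating from $u_j$ proves (8).

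Applying (8) to a piece that agrees with $\psi$ at $1$ gives $\psi(1)>0$. This contradiction proves (6).

For each set $J$ of the form $J(x)$, let $K_J$ be the closure of $\{x\in Q:J(x)=J\}$, and define

$$\theta_J(y):=N\int_0^{2\Delta_{K_J}(y)}\omega(t)\,dt .$$

Outside $K_J$, this function is $C^1$ and its gradient tends to zero as $y$ approaches $K_J$. It vanishes on $K_J$ and is $o(\operatorname{dist}(y,K_J))$. Hence $\theta_J\in C^1(\mathbb R^n)$.

With $t=\operatorname{dist}(y,K_J)$, we have $\theta_J(y)\ge Nt\,\omega(t)$. By (6), it follows that

$$\min_{j\in J}\big(\varphi_j(y)-\theta_J(y)\big)\le\varphi(y)\qquad(y\in Q).$$

Equality holds for $J=J(y)$. Therefore $\varphi=\max_J\min_{j\in J}(\varphi_j-\theta_J)$ on $Q$. □

### 4.2 Necessary and sufficient conditions

**Theorem 4.2** *Let $X\subseteq\mathbb R^n$ be closed and $x^*\in X$. The following are equivalent.*

*(a) $X$ has an MPSC model at $x^*$ with an error bound.*

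*(b) Near $x^*$, the set $X$ is the feasible set of a disjunctive system, in the variable $x$ alone, that has an error bound at $x^*$.*

*(c) $X$ has a $C^1$ tangential cover at $x^*$.*

*(d) For generic $A$, the function $d_A$ is $PC^1$ near $x^*$.*

*Proof* Theorem 3.1 gives (c)⇔(d).

Assume (a). Lemma 3.1, applied to $R$, gives a tangential cover of $Z$. Lemma 3.2(ii) then gives (c).

Assume (b). The distance to $\Lambda$ in the maximum norm is piecewise affine, so its composition with $F$ is $PC^1$. Lemma 3.1 again gives (c).

Now assume (d). By Theorem 4.1, there is a function

$$r=\max_i\min_jc_{ij},\qquad c_{ij}\in C^1(\mathbb R^n),$$

that equals $d_A$ near $x^*$. Thus, near $x^*$, we have $X=\{r\le0\}$ and $\operatorname{dist}(\cdot,X)\le\kappa r$. Put

$$c:=(c_{ij}),\qquad\Lambda:=\{y:\text{for every }i\text{ there is }j\text{ with }y_{ij}\le0\}.\tag{9}$$

Since $r(x)\le\operatorname{dist}(c(x),\Lambda)$, the system $c(x)\in\Lambda$ proves (b).

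To prove (a), evaluate $r$ by $q\ge1$ successive binary maxima and minima. Introduce a variable $s_t$ for the result of the $t$-th operation. Its arguments $\xi_t,\zeta_t$ are functions $c_{ij}(x)$ or earlier variables. Let $\eta_t=1$ for a maximum and $\eta_t=-1$ for a minimum, and put

$$G_t:=\eta_t(\xi_t-s_t),\qquad H_t:=\eta_t(\zeta_t-s_t).$$

Consider the MPSC system

$$G_t\le0,\quad H_t\le0,\quad G_tH_t=0\quad(t=1,\dots,q),\qquad s_q\le0.\tag{10}$$

The $t$-th group of constraints says that $\max\{G_t,H_t\}=0$, which means that $s_t$ is the correct result of the $t$-th operation. Let $\sigma(x)$ be the vector of results obtained by exact evaluation. Then $\sigma$ is locally Lipschitz, $\sigma_q=r$, and

$$Z=\{(x,\sigma(x)):r(x)\le0\}.$$

So (10) is a model of $X$ at $x^*$, with $w^*=(x^*,\sigma(x^*))$.

At an arbitrary point $w=(x,s)$, the error made in the $t$-th operation is

$$|\max\{G_t,H_t\}|\le\max\{G_t,0\}+\max\{H_t,0\}+\min\{|G_t|,|H_t|\}.$$

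Maxima and minima are nonexpansive in the maximum norm. By induction, $\|s-\sigma(x)\|_\infty$ is at most the sum of these errors. Hence $\|s-\sigma(x)\|_\infty\le R(w)$. Since $R$ also contains the term $\max\{s_q,0\}$, we have $r(x)\le R(w)$ as well.

For $x$ near $x^*$, let $y$ be a nearest point of $X$, and let $L$ be a Lipschitz constant of $\sigma$ near $x^*$. Then $(y,\sigma(y))\in Z$, and

$$\operatorname{dist}(w,Z)\le\|s-\sigma(x)\|+(1+L)\|x-y\|\le\big(\sqrt q+(1+L)\kappa\big)R(w).$$

This proves (a). □

System (10) is also a complementarity system. Thus switching, complementarity and general disjunctive systems with $C^1$ data and an error bound describe the same sets, once Lipschitz lifts are allowed. For compact sets, the local models can be combined.

**Corollary 4.1** *Suppose that a nonempty compact set $X$ has a $C^1$ tangential cover at each of its points. Then there is a single MPSC system whose feasible set is the graph of a Lipschitz map on $X$ and which has an error bound at every feasible point.*

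*Proof* Cover $X$ by finitely many open balls $U_\alpha$ on which some $d_{A_\alpha}$ equals a max–min $r_\alpha$ of $C^1$ functions. Choose smooth functions $\chi_\alpha\ge0$, supported in $U_\alpha$, with $\max_\alpha\chi_\alpha>0$ on $X$. The function

$$r:=\max\{\Delta_X^2,\ \max_\alpha\chi_\alpha r_\alpha\}$$

is a max–min of $C^1$ functions. It vanishes on $X$, is positive elsewhere, and dominates a positive multiple of $\operatorname{dist}(\cdot,X)$ near $X$. Apply the construction (10) to it. □

**Remark 4.1** For $k\ge2$, the same proof shows that a $C^k$ tangential cover is necessary for a model with $C^k$ data and an error bound. We do not know whether it is sufficient, because the corrections in Theorem 4.1 are only $C^1$. We also make no claim that the models are small.

## 5 Tangent Cone Criteria

We next remove the manifolds from the criterion.

### 5.1 Arbitrary closed sets

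For a closed cone $Y$, let

$$\operatorname{lin}Y:=\{e:Y+te=Y\text{ for all }t\in\mathbb R\}.$$

This is a linear subspace contained in $Y$. Passing to the limit in its definition gives

$$Y^\nu\to Y,\quad e^\nu\in\operatorname{lin}Y^\nu,\quad e^\nu\to e\quad\Longrightarrow\quad e\in\operatorname{lin}Y.\tag{11}$$

A *secant direction* of a set $S$ at $\bar x$ is a limit of vectors $(x^\nu-y^\nu)/\|x^\nu-y^\nu\|$, where $x^\nu\ne y^\nu$ are points of $S$ tending to $\bar x$.

**Definition 5.1** A bounded set $S\subseteq X$ is *coherent* if, for each $\bar x\in\operatorname{cl}S$,

- (C1) $\mathcal T_X(x)$ converges to a cone $Y(\bar x)$ as $x\to\bar x$ in $S$, constant sequences included;
- (C2) every secant direction of $S$ at $\bar x$ belongs to $\operatorname{lin}Y(\bar x)$.

The following lemma is a form of a theorem of Glaeser (1958). We include a short proof.

**Lemma 5.1** *Let $K$ be compact, and let $x\mapsto E(x)$, $x\in K$, be a family of linear subspaces with closed graph. Suppose that each $E(x)$ contains all secant directions of $K$ at $x$. Then, near any $x^*\in K$, the set $K$ lies in a $C^1$ submanifold with tangent space $E(x^*)$ at $x^*$.*

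*Proof* Let $P$ be the orthogonal projection onto $E:=E(x^*)$. Let $K_0$ be the intersection of $K$ with a small closed ball about $x^*$. The inequality $\|e-Pe\|\le\|Pe\|$ then holds for all differences $e$ of points of $K_0$, and for all $e\in E(x)$ with $x\in K_0$. Hence $K_0$ is the graph of a Lipschitz map $\phi:PK_0\to E^\perp$. Moreover, the affine space $\mathcal D(x)$ of linear maps $E\to E^\perp$ whose graph contains $E(x)$ is nonempty.

The mapping $\mathcal D$ is lower semicontinuous. Indeed, let $x^\nu\to x$ in $K_0$ and $D\in\mathcal D(x)$. Let $D^\nu\in\mathcal D(x^\nu)$ agree with $D$ on the orthogonal complement of $PE(x^\nu)$ in $E$. Limits of unit vectors of $E(x^\nu)$ lie in the graph of $D$, so $D^\nu\to D$.

A lower semicontinuous mapping from a metric space to a Euclidean space with nonempty closed convex values has a continuous selection (Michael, 1956). Let $D(x)\in\mathcal D(x)$ be one. Then

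$$\|\phi(Py)-\phi(Px)-D(x)P(y-x)\|=o(\|y-x\|)$$

uniformly for $x,y\in K_0$. Otherwise, compactness would produce a secant direction at some $\bar x$ outside the graph of $D(\bar x)$.

By Whitney's extension theorem (Whitney, 1934), $\phi$ extends to a $C^1$ map on $E$ with these derivatives. Since $D(x^*)=0$, its graph is the required manifold. □

**Theorem 5.1** *A closed set $X$ has an MPSC model at $x^*$ with an error bound if and only if some neighborhood of $x^*$ in $X$ is a finite union of coherent sets.*

*Proof* Suppose that a model exists, and use the system (9). Partition the points of $X$ in a small closed ball about $x^*$ according to the signs of the numbers $c_{ij}(x)$. Let $S$ be one of the classes. The cone $\Gamma:=\mathcal T_\Lambda(c(x))$ is the same for all $x\in S$. Membership in $\Gamma$ depends only on those coordinates for which $c_{ij}$ vanishes on $S$.

For $\bar x\in\operatorname{cl}S$, put $Y(\bar x):=\{d:\nabla c(\bar x)^\top d\in\Gamma\}$. As $x\to\bar x$ in $S$, all limits of vectors in $\mathcal T_X(x)$ lie in $Y(\bar x)$. Conversely, for $d\in Y(\bar x)$, inequality (3) gives

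$$\operatorname{dist}(d,\mathcal T_X(x))\le\kappa\|(\nabla c(x)-\nabla c(\bar x))^\top d\|\to0 .$$

This proves (C1). A secant direction $e$ of $S$ at $\bar x$ satisfies $\nabla c_{ij}(\bar x)^\top e=0$ whenever $c_{ij}$ vanishes on $S$. This proves (C2).

For the converse, discard the coherent sets whose closure does not contain $x^*$. Let $S$ be one of the others. By (C1), $Y(\cdot)$ is continuous on $K:=\operatorname{cl}S$. By (11), $\operatorname{lin}Y(\cdot)$ has closed graph. The sets $K$ and $S$ have the same secant directions, so Lemma 5.1 applies. It gives a $C^1$ submanifold $M$ that contains $K$ near $x^*$ and satisfies

$$\mathcal T_M(x^*)=\operatorname{lin}Y(x^*)\subseteq Y(x^*).$$

By (C1), the pairs $(S\cap M,M)$ form a tangential cover. Theorem 4.2 completes the proof. □

### 5.2 Semialgebraic sets

Let $\mathfrak T_X(x)$ be the family of all cones that are limits of sequences $\mathcal T_X(x^\nu)$ with $x^\nu\to x$ in $X$. By Theorem 5.1, a model with an error bound can exist only if $\mathfrak T_X(x)$ is finite for all $x\in X$ near $x^*$. For general closed sets this is not sufficient, as $\{0\}\cup\{2^{-\nu}:\nu\in\mathbb N\}$ shows. We prove that it is sufficient for semialgebraic sets.

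Besides standard semialgebraic dimension theory (Bochnak et al., 1998), we use two results.

- (S1) A closed-valued semialgebraic set-valued mapping on a semialgebraic set $D$ is continuous relative to $D$ outside a semialgebraic set of smaller dimension (Daniilidis & Pang, 2011).
- (S2) A bounded semialgebraic set is a finite disjoint union of semialgebraic $C^1$ submanifolds, in each of which any two points $x,y$ are joined by a path of length at most $C\|x-y\|$, for a constant $C$ (Kurdyka, 1992; Kurdyka & Parusiński, 2006).

**Lemma 5.2** *Let $X$ be closed and semialgebraic. Every bounded semialgebraic subset of $X$ has a finite semialgebraic partition such that $\mathcal T_X$ is continuous on each member $S$, and each $\bar x\in\operatorname{cl}S$ satisfies exactly one of the following:*

*(i) conditions (C1) and (C2) hold at $\bar x$;*

*(ii) for some $d\in\mathbb Q^n$, the limit values of $\operatorname{dist}(d,\mathcal T_X(x))$ as $x\to\bar x$ in $S$ contain a nondegenerate interval.*

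*Proof* Put

$$\Psi(x):=\operatorname{cl}\{(d,t):t>0,\ x+td\in X\}.$$

Then $(d,0)\in\Psi(x)$ if and only if $d\in\mathcal T_X(x)$. By (S1) and induction on the dimension, we can partition the given set so that $\Psi$ and $\mathcal T_X$ are continuous on each member. Refine this partition by (S2), and let $S$ be a member.

We first show that

$$\mathcal T_S(x)\subseteq\operatorname{lin}\mathcal T_X(x)\qquad(x\in S).\tag{12}$$

Let $e\in\mathcal T_S(x)$ and $d\in\mathcal T_X(x)$. Choose $t_\nu\downarrow0$ and $d^\nu\to d$ with $x+t_\nu d^\nu\in X$. Since $S$ is a manifold, there are $e^\nu\to e$ with $x^\nu:=x-t_\nu e^\nu\in S$. Then $(d^\nu+e^\nu,t_\nu)\in\Psi(x^\nu)$. Continuity of $\Psi$ gives $d+e\in\mathcal T_X(x)$. As $\mathcal T_S(x)$ is a subspace, (12) follows.

Suppose that (C1) fails at $\bar x$. Then, for some rational $d$, the function $\operatorname{dist}(d,\mathcal T_X(\cdot))$ has different limits along two sequences in $S$ tending to $\bar x$. Join corresponding terms by the paths from (S2). These paths shrink to $\bar x$, and the function is continuous on them. The intermediate value theorem gives (ii).

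Suppose that (C1) holds. Let $x^\nu\ne y^\nu$ tend to $\bar x$ in $S$, and join them by paths $\gamma_\nu$ from (S2), parametrized by arc length. By (11) and (12), the essential supremum of $\operatorname{dist}(\gamma_\nu',\operatorname{lin}Y(\bar x))$ tends to zero. Integration gives

$$\operatorname{dist}(x^\nu-y^\nu,\operatorname{lin}Y(\bar x))=o(\|x^\nu-y^\nu\|),$$

which is (C2). □

**Theorem 5.2** *A closed semialgebraic set $X$ has an MPSC model at $x^*$ with an error bound if and only if $\mathfrak T_X(x)$ is finite for every $x\in X$ near $x^*$.*

*Proof* Necessity was noted above. For sufficiency, apply Lemma 5.2 to the intersection of $X$ with a small closed ball about $x^*$. By compactness of the space of cones, alternative (ii) would make $\mathfrak T_X(\bar x)$ infinite. Hence every member of the partition is coherent, and Theorem 5.1 applies. □

**Corollary 5.1** *Let $X\subseteq\mathbb R^n$ be nonempty, compact and semialgebraic. The points at which $X$ has no MPSC model with an error bound form a closed semialgebraic set $\Sigma$. Either $\Sigma$ is empty, or*

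$$\dim\Sigma\le\dim(\operatorname{bd}X)-2\le n-3.$$

*In particular, if $n\le2$ or $\dim X\le1$, the conclusion of Corollary 4.1 holds.*

*Proof* Apply Lemma 5.2 separately to the interior and the boundary of $X$. The set $\Sigma_0$ where $\mathfrak T_X$ is infinite consists of the points at which (C1) fails for some member $S$. It is semialgebraic, and $\Sigma=\operatorname{cl}\Sigma_0$ by Theorem 5.2. Only members $S\subseteq\operatorname{bd}X$ contribute to it.

Fix such an $S$ and $d\in\mathbb Q^n$, and let $\mathcal G$ be the graph of $\operatorname{dist}(d,\mathcal T_X(\cdot))$ on $S$. The set $\operatorname{cl}\mathcal G\setminus\mathcal G$ has dimension at most $\dim S-1$. It contains an interval over each point where alternative (ii) holds with this $d$. These points therefore lie in a semialgebraic set of dimension at most $\dim S-2$, which is empty if that number is negative.

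Countably many such sets cover $\Sigma_0$. The bound follows because semialgebraic dimension equals Hausdorff dimension and is unchanged by taking closures. □

## 6 Relations with Other Constraint Qualifications

We finally show that the error bound differs from the neighboring constraint qualifications even when all models of a set are allowed. The first example concerns ACQ. It also shows that codimension three is attained in Corollary 5.1.

**Example 6.1** Let $X:=\{x\in\mathbb R^3:x_1^2+x_2^2\le x_3^4\}$. Append the redundant inequalities $\pm x_1\le x_3^2$ and $\pm x_2\le x_3^2$. The resulting system satisfies ACQ at every feasible point. At the origin, the tangent cone and the linearized cone both equal the $x_3$-axis. At the other boundary points, the original constraint has a nonzero gradient.

Along the curve $(t^2\cos\alpha,t^2\sin\alpha,t)$, $t\downarrow0$, the tangent cones converge to

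$$\{d:d_1\cos\alpha+d_2\sin\alpha\le0\}.$$

Thus $\mathfrak T_X(0)$ is infinite, and no MPSC model of $X$ at $0$ has an error bound. The same holds for the compact part of $X$ where $|x_3|\le1$.

The set $X$ is also the projection of the system

$$x_1=s_1x_3^2,\qquad x_2=s_2x_3^2,\qquad s_1^2+s_2^2\le1,$$

whose active gradients are linearly independent. This lift violates (M2). Indeed, for $f(x)=x_1$, every feasible point $(0,s)$ with $s_1>0$ is a local minimizer of the lifted problem, although $0$ is not a local minimizer on $X$.

The next result concerns the stronger conditions. Each verifiable constraint qualification in Li & Guo (2023, Section 4), other than ACQ and its weakenings, implies MPSC RCPLD or MPSC quasi-normality. We refer to Definition 4.2 of that paper for these two conditions.

**Theorem 6.1** *Let $\chi(x):=x_1^2+x_2^2-x_3^2$ and $X:=\{x\in\mathbb R^4:x_4=|\chi(x)|\}$. The system*

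$$\chi(x)-x_4\le0,\qquad-\chi(x)-x_4\le0,\qquad(\chi(x)-x_4)(-\chi(x)-x_4)=0$$

*describes $X$ and has an error bound at every feasible point. However, no MPSC model of $X$ at $0$ has error bounds on all its branches. In particular, no model of $X$ at $0$ satisfies MPSC RCPLD or MPSC quasi-normality.*

*Proof* The first assertion follows from

$$\operatorname{dist}(x,X)\le\big|x_4-|\chi(x)|\big|\le R(x).$$

Suppose that some model has error bounds on all branches, and let $Z_\beta$ be their feasible sets. By Lemma 2.1, the cones $\mathcal T_{Z_\beta}(w)$ are convex for $w\in Z_\beta$ near $w^*$. By Lemma 3.1, each $Z_\beta$ has a tangential cover at $w^*$. Together these covers form a tangential cover of $Z$. Let $(S',M')$ range over the cover of $X$ obtained from it in Lemma 3.2(ii).

For $\alpha\in[0,2\pi)$, put

$$u_\alpha:=(\cos\alpha,\sin\alpha,1,0),\qquad v_\alpha:=(\cos\alpha,\sin\alpha,-1,0).$$

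For $t>0$, we have $tu_\alpha\in X$ and

$$\mathcal T_X(tu_\alpha)=\{d:d_4=2t\,|v_\alpha^\top d|\}.$$

On a convex subset of this cone, the function $d\mapsto v_\alpha^\top d$ cannot take both positive and negative values.

Fix $\alpha$. Some $S'$ contains points $t_\nu u_\alpha$ with $t_\nu\downarrow0$. For the corresponding manifold, we have $u_\alpha\in\mathcal T_{M'}(0)$. By Lemma 3.2(ii), there are a branch $\beta$ and points $w^\nu\to w^*$ in $Z_\beta$, with $\pi w^\nu=t_\nu u_\alpha$, such that

$$\operatorname{dist}\big(d,\pi\mathcal T_{Z_\beta}(w^\nu)\big)\to0\qquad\text{for all }d\in\mathcal T_{M'}(0).$$

For large $\nu$, the set $\pi\mathcal T_{Z_\beta}(w^\nu)$ is a convex subset of $\mathcal T_X(t_\nu u_\alpha)$. Applying the last limit to $d$ and to $-d$, we obtain $v_\alpha^\top d=0$. Thus

$$u_\alpha\in\mathcal T_{M'}(0)\subseteq v_\alpha^\perp .$$

The cover is finite, so two different angles $\alpha,\alpha'$ share the same $M'$. Then

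$$0=v_\alpha^\top u_{\alpha'}=\cos(\alpha-\alpha')-1,$$

which is impossible.

It remains to check that both constraint qualifications give error bounds on all branches. The multipliers $\mu_t,\nu_t$ of $G_t,H_t$ on a branch satisfy $\mu_t\nu_t=0$, because only one of the two functions occurs there. Hence MPSC quasi-normality implies ordinary quasi-normality of each branch.

Under MPSC RCPLD, write each branch equation that comes from a biactive pair as two opposite inequalities. A family of gradients that contains both members of such a pair is linearly dependent everywhere. All other families are covered by the definition of MPSC RCPLD. So the branch, written in this way, satisfies ordinary RCPLD, and its residual is unchanged.

For $C^1$ systems of equations and inequalities, quasi-normality implies an error bound (Guo et al., 2013). So does RCPLD, through the constant rank of the subspace component condition (Andreani et al., 2012; Guo et al., 2014). □

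Fig. 1 summarizes the results for a closed set $X$ and a point $x^*\in X$. The second downward implication is strict by Theorem 6.1, and the third is strict by Example 6.1.

$$\begin{array}{c}
\text{some model satisfies MPSC RCPLD or MPSC quasi-normality}\\
\Downarrow\\
\text{some model has error bounds on all branches}\\
\Downarrow\\
\text{some model has an error bound}\iff C^1\text{ tangential cover}\iff\text{generic }d_A\text{ is }PC^1\\
\Downarrow\\
\text{some model satisfies ACQ at all nearby feasible points}
\end{array}$$

**Fig. 1** Constraint qualifications as properties of the feasible set
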